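# Worst-Case Gaps between Linear, Semidefinite and Sum-of-Squares Tests of the Nullspace Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nullspace constant $\alpha_k$ of a matrix decides whether $\ell_1$ minimization recovers all $k$-sparse signals. D'Aspremont and El Ghaoui bound it by a semidefinite program, which they tighten with redundant columnwise constraints. We determine how much more can be gained by multiplying linear constraints. Write the underlying bilinear problem with one slack variable for each absolute value in its two $\ell_1$ constraints. For every matrix and every $k$, the degree $D$ sum-of-squares relaxation of this formulation, with all products of valid linear inequalities, improves on the columnwise bound by a factor of at most $(32D)^2$. Explicit matrices attain the order $D^2$ when $k\ge D^6$. The formulation matters: capping the slack variables at one can gain a factor of order $k^{1/4}$ at degree five. We also settle the comparison with the linear program of Juditsky and Nemirovski. Its worst-case ratio to the columnwise bound is exactly $\sqrt k$. It is incomparable with the basic semidefinite bound, which can be smaller by a factor $\Theta(k^{1/4})$ or larger by a factor approaching $k$.

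## 1 Introduction

Let $A\in\mathbf R^{m\times n}$ with $n>m$. Compressed sensing reconstructs a sparse vector $x_0$ from $Ax_0$ by minimizing $\|x\|_1$ subject to $Ax=Ax_0$. This succeeds for all $x_0$ with at most $k$ nonzero coefficients exactly when

$$
\alpha_k=\max\{y^Tx:\ Ax=0,\ \|x\|_1\le1,\ \|y\|_\infty\le1,\ \|y\|_1\le k\}\tag{1}
$$

is less than $1/2$ (Donoho and Huo, 2001; Cohen et al., 2009). The value of $\alpha_k$ also controls the error on signals that are only nearly sparse. Computing it is NP-hard (Tillmann and Pfetsch, 2014).

Juditsky and Nemirovski (2011) bound $\alpha_k$ by the value $LP_k$ of a linear program. D'Aspremont and El Ghaoui (2011) give a basic semidefinite bound $SDP^0_k$, and a refinement $SDP_k$ with columnwise constraints suggested by Nemirovski. These papers leave two questions. D'Aspremont and El Ghaoui point out that further redundant constraints tighten their relaxation, but do not say by how much. Juditsky and Nemirovski ask in their preprint whether the linear or the semidefinite bound is the stronger one. In the experiments of d'Aspremont and El Ghaoui, the two differ by at most $0.04$.

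Later work includes enumerative bounds on $\alpha_k$ (Cho et al., 2018) and evidence that the related restricted isometry property is hard to certify on random matrices (Ding et al., 2021). The systematic way to generate redundant constraints is to multiply the given ones by each other and by squares (Sherali and Adams, 1990; Schmüdgen, 1991; Lasserre, 2001). Kellner (2016) studies the convergence of such a hierarchy for bilinear programs. The results closest to ours are those of Mohanty et al. (2020) and Kunisky (2020), who extend semidefinite solutions on the hypercube to higher degrees. Their guarantees depend on the entries and the spectrum of the solution being extended.

We answer both questions. Let $SOS_{k,D}$ be the degree $D$ relaxation of (1), with slack variables $u\ge|x|$ and $v\ge|y|$ for the two $\ell_1$ constraints. We prove that

$$
\frac{SDP_k}{(32D)^2}\le SOS_{k,D}\le SDP_k
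$$

for all $A$, all $k$ and all $D\ge2$. The order $D^2$ is optimal when $k\ge D^6$. On each individual matrix, whatever its size, the columnwise relaxation is thus within a constant factor of any fixed level of this hierarchy.

The proof adds Poisson jumps to a Gaussian vector drawn from the semidefinite solution. The resulting vector need not satisfy the $\ell_1$ constraints, but no product of degree $D$ detects the violation. The theorem compares values, so a higher level may still cross the threshold $1/2$ when $SDP_k$ does not. It also depends on the formulation, and we show that it fails once the constraints $v_j\le1$ are added.

The gaps between the linear and semidefinite bounds, on the other hand, grow with $k$:

$$
\sup_A\frac{LP_k}{SDP_k}=\sqrt k,\qquad \sup_A\frac{LP_k}{SDP^0_k}=\Theta(k^{1/4}),\qquad \sup_A\frac{SDP^0_k}{LP_k}=k .
$$

Either of the tests $LP$ and $SDP^0$ can fail at a constant cardinality on a matrix with $n\ge2m$ for which the other certifies cardinality $\Omega(\sqrt m)$.

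Section 2 defines the relaxations. Section 3 proves the lower bound on the hierarchy, and Section 4 shows that it is tight. Section 5 compares the linear and semidefinite bounds.

**Notation.** For a matrix $Z$, the vector $Z_j$ is column $j$ and $Z^i$ is the transpose of row $i$. The matrix norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\|\cdot\|_F$ is the Frobenius norm. The cardinality $k$ is a positive integer, $[k]=\{1,\dots,k\}$, and $\|y\|_{(k)}=\max\{\|y\|_\infty,\|y\|_1/k\}$.

## 2 Relaxations & Redundant Constraints

### 2.1 Linear and semidefinite bounds

Both semidefinite programs maximize $\mathbf{Tr}(Z)$ subject to

$$
\Gamma=\begin{pmatrix}X&Z^T\\Z&Y\end{pmatrix}\succeq0,\qquad AXA^T=0,\qquad\|X\|_1\le1 .\tag{2}
$$

The basic bound $SDP^0_k$ adds the constraints

$$
\|Y\|_\infty\le1,\qquad\|Y\|_1\le k^2,\qquad\|Z\|_1\le k .\tag{3}
$$

The columnwise bound $SDP_k$ adds the stronger constraints

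$$
\max_j\|Y_j\|_{(k)}\le1,\qquad\sum_j\|Y_j\|_{(k)}\le k,\qquad\sum_j\|Z_j\|_{(k)}\le1 .\tag{4}
$$

These are programs (9) and (13) of d'Aspremont and El Ghaoui (2011), with the auxiliary variables of the latter eliminated.

The linear bound is $LP_k=\min_W\max_j\|(\mathbf I-W^TA)_j\|_{k,1}$, where $\|\cdot\|_{k,1}$ is the sum of the $k$ largest magnitudes. This norm is dual to $\|\cdot\|_{(k)}$, so linear programming duality gives

$$
LP_k=\max\Big\{\mathbf{Tr}(Z):\ AZ^T=0,\ \sum_j\|Z_j\|_{(k)}\le1\Big\}.\tag{5}
$$

The constraints (2) imply $AX=0$ and $AZ^T=0$. Hence $\alpha_k\le SDP_k\le\min\{LP_k,SDP^0_k\}$.

In all three programs, the rows of $Z$ lie in the nullspace of $A$ and $\|Z\|_1\le k$. Thus, if $|x_j|\le\mu\|x\|_1$ for all $j\in T$ and all $x$ in the nullspace, every feasible $Z$ satisfies

$$
\sum_{j\in T}Z_{jj}\le k\mu .\tag{6}
$$

### 2.2 Products of constraints

The feasible set of (1) is the projection of the polytope $\mathcal P$ of points $(x,y,u,v)\in\mathbf R^{4n}$ such that

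$$
\begin{gathered}
Ax=0,\qquad \mathbf 1^Tu=1,\qquad \mathbf 1^Tv=k,\\
u_j\pm x_j\ge0,\qquad v_j\pm y_j\ge0,\qquad 1\pm y_j\ge0,\qquad j\in[n].
\end{gathered}\tag{7}
$$

Let $\mathcal C_D$ be the convex cone generated by two kinds of polynomials:

- products $\ell_1\cdots\ell_p\,q^2$ with $p\ge0$ and $p+2\deg q\le D$, where the $\ell_i\ge0$ are inequalities of (7), possibly repeated;
- products $eq$ with $\deg q\le D-1$, where $e=0$ is an equation of (7).

Define

$$
SOS_{k,D}=\sup\{\Lambda(y^Tx):\ \Lambda(1)=1,\ \Lambda\ge0\text{ on }\mathcal C_D\},\tag{8}
$$

where $\Lambda$ ranges over linear functionals on polynomials of degree at most $D$. This is a semidefinite program of size $n^{O(D)}$. Any certificate $\alpha-y^Tx\in\mathcal C_D$ has $\alpha\ge SOS_{k,D}$.

By Farkas' lemma, $\mathcal C_1$ contains every affine function that is nonnegative on $\mathcal P$. Moreover $\mathcal C_d\,\mathcal C_{d'}\subset\mathcal C_{d+d'}$. Program (8) therefore includes all products of up to $D$ linear inequalities valid on $\mathcal P$, even those that depend on $A$.

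We write $f\le_d g$ when $g-f\in\mathcal C_d$. The identity $2(ff'\pm gg')=(f+g)(f'\pm g')+(f-g)(f'\mp g')$ gives the rule

$$
\pm g\le_d f\quad\text{and}\quad\pm g'\le_{d'}f'\qquad\Longrightarrow\qquad \pm gg'\le_{d+d'}ff' .\tag{9}
$$

**Lemma 1.** *For $D\ge2$ we have $\alpha_k\le SOS_{k,D}\le SDP_k$. Moreover, the second moments in $(x,y)$ of any feasible $\Lambda$ satisfy (2) and (4).*

**Proof.** Evaluation at a point of $\mathcal P$ is feasible in (8), which gives the first inequality. Given $\Lambda$, set $X=\Lambda(xx^T)$, $Y=\Lambda(yy^T)$ and $Z=\Lambda(yx^T)$. Then $\Gamma\succeq0$ and $AXA^T=0$. By (9),

$$
\begin{gathered}
|X_{ij}|\le\Lambda(u_iu_j),\qquad |Z_{ij}|\le\min\{\Lambda(u_j),\Lambda(v_iu_j)\},\\
|Y_{ij}|\le\min\{1,\Lambda(v_i),\Lambda(v_j),\Lambda(v_iv_j)\}.
\end{gathered}
$$

Summing and using the equations in (7), we get $\|X\|_1\le1$, $\|Z_j\|_{(k)}\le\Lambda(u_j)$ and $\|Y_j\|_{(k)}\le\min\{1,\Lambda(v_j)\}$. These imply (4). ∎

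## 3 Limits of Performance

We now turn any solution of (2) and (4) into a feasible point of (8).

### 3.1 Two facts on polynomials

The first lemma expresses a derivative through values taken on one side of the point. It rests on Markov's inequality: a polynomial $g$ of degree at most $d$ satisfies $\max_{[0,1]}|g'|\le2d^2\max_{[0,1]}|g|$. Extremal inequalities for polynomials were already used by Stengle (1996) to bound the degree of positivity certificates from below.

**Lemma 2.** *For each $D\ge1$ there are finitely many nodes $\tau_l\in(0,1]$, $l\ge1$, and real weights $\omega_0,\omega_l$ such that every polynomial $f$ of degree at most $D$ satisfies*

$$
f'(0)=\omega_0f(0)+\sum_{l\ge1}\omega_lf(\tau_l),\qquad\text{and}\qquad\sum_{l\ge1}|\omega_l|(1+\tau_l)^D\le8D^2 .
$$

**Proof.** Equip the polynomials of degree at most $2D$ with the supremum norm on $[0,1]$. The dual unit ball is the convex hull of the point evaluations and their negatives. By Markov's inequality, $g\mapsto g'(0)$ has norm at most $8D^2$. Hence there is a finite formula $g'(0)=\sum_lc_lg(\tau_l)$ with $\tau_l\in[0,1]$ and $\sum_l|c_l|\le8D^2$.

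Apply it to $g(\tau)=(1-\tau)^Df(\tau)$, for which $g'(0)=f'(0)-Df(0)$. Set $\omega_l=c_l(1-\tau_l)^D$ at the nonzero nodes, and collect the multiples of $f(0)$ in $\omega_0$. The bound follows from $(1-\tau_l^2)^D\le1$. ∎

**Lemma 3.** *Let $V$ be a polynomial of degree at most $D$ in a Gaussian vector. If $\mathbf P(V<0)\le9^{-D}/4$, then $\mathbf E[V]\ge0$.*

**Proof.** Gaussian hypercontractivity gives $\|V\|_{L^4}\le3^{D/2}\|V\|_{L^2}$ (Janson, 1997, Theorem 5.10). With Hölder's inequality $\|V\|_{L^2}\le\|V\|_{L^1}^{1/3}\|V\|_{L^4}^{2/3}$, this yields $\|V\|_{L^2}\le3^D\,\mathbf E|V|$. By Cauchy–Schwarz, the negative part of $V$ satisfies

$$
\mathbf E[V_-]\le\mathbf P(V<0)^{1/2}\,\|V\|_{L^2}\le\tfrac12\mathbf E|V| .
$$

Hence $\mathbf E[V]=\mathbf E|V|-2\,\mathbf E[V_-]\ge0$. ∎

### 3.2 Randomization

Fix $D\ge2$ and a matrix $\Gamma$ satisfying (2) and (4). Set $\epsilon=1/(64D^2)$. Write $z=(x,y)$ and $w=(u,v)$, and let $\mathcal K$ be the cone over $\mathcal P$:

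$$
\mathcal K=\{(z,w,s):\ Ax=0,\ \mathbf 1^Tu=s,\ \mathbf 1^Tv=ks,\ |z|\le w,\ \|y\|_\infty\le s\}.
$$

We call $w_j\pm z_j$ the *slack forms* and $s\pm y_j$ the *box forms*.

Let $\rho(z)=\max\{\|x\|_1,\|y\|_{(k)}\}$. Put $\beta_j=1$ for $j\le n$ and $\beta_j=k$ for $n<j\le2n$, and let $\kappa_j=\rho(\Gamma_j)/\beta_j$. The columns of $\Gamma$ are the vectors $(X_j,Z_j)$ and $(Z^j,Y_j)$. The columnwise constraints therefore give

$$
\sum_{j=1}^{2n}\kappa_j\le\|X\|_1+\sum_j\|Z_j\|_{(k)}+\frac1k\Big(\|Z\|_1+\sum_j\|Y_j\|_{(k)}\Big)\le4 .\tag{10}
$$

For each $j$ with $\kappa_j>0$, write $\Gamma_j=\beta_j\kappa_j\,(x^{(j)},y^{(j)})$. Then $\rho(x^{(j)},y^{(j)})=1$ and $Ax^{(j)}=0$. Choose a vector

$$
w^{(j)}\ge|(x^{(j)},y^{(j)})|+\beta_je_j
$$

whose two halves sum to $2$ and $2k$. This is possible because the halves of the right-hand side sum to at most these values. The four points

$$
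h^j_{\sigma\sigma'}=(\sigma x^{(j)},\ \sigma'y^{(j)},\ w^{(j)},\ 2),\qquad\sigma,\sigma'\in\{+,-\},
$$

belong to $\mathcal K$ and satisfy

$$
(w_j\pm z_j)(h^j_{\sigma\sigma'})\ge\beta_j,\qquad(\Gamma_j,0,0)=\frac{\beta_j\kappa_j}{2}\,(h^j_{++}-h^j_{--}).\tag{11}
$$

To each index $(j,\sigma,\sigma',l)$ with $l\ge1$, we attach a jump $h$ and a rate $\nu_h$:

$$
h=\tau_l\,h^j_{\sigma\sigma'},\qquad \nu_h=\frac{\epsilon\kappa_j|\omega_l|}{2\tau_l}.
$$

Sums over $h$ below run over these indices. Let $J=\sum_h\pi_hh$, where the $\pi_h$ are independent Poisson variables with means $\nu_h$. Let $g\sim\mathcal N(0,\epsilon\Gamma)$ be independent of $J$, and fix a point $b=(0,w^{(0)},2)\in\mathcal K$. Our random vector is

$$
\xi=b+J+(g,0,0).
$$

It satisfies the equations of $\mathcal K$ almost surely, and its last coordinate is at least $2$. It may violate the inequalities of $\mathcal K$, but it satisfies their products on average.

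**Lemma 4.** *Let $P=\ell_1\cdots\ell_pF$, where each $\ell_i$ is a slack form or a box form, $F$ is a polynomial that is nonnegative on $\{s>0\}$, and $p+\deg F\le D$. Then $\mathbf E[P(\eta+\xi)]\ge0$ for all $\eta\in\mathcal K$.*

**Proof.** We use induction on the number of slack forms in the product.

Suppose there are none, and condition on $J$. Since $\eta+J\in\mathcal K$, each box form is at least $2$ at $\eta+J+b$. Its Gaussian perturbation has variance $\epsilon Y_{jj}\le\epsilon$. Given $J$, the probability that $P(\eta+\xi)<0$ is therefore at most

$$
De^{-2/\epsilon}=De^{-128D^2}\le9^{-D}/4 .
$$

Lemma 3 shows that the conditional expectation is nonnegative.

Now let $P=\ell Q$ with $\ell=w_j\pm z_j$. The function $\Phi(\eta)=\mathbf E[Q(\eta+\xi)]$ is a polynomial of degree at most $D$, and it is nonnegative on $\mathcal K$ by induction. Use Gaussian integration by parts, together with the identity $\mathbf E[\pi f(\pi)]=\nu\,\mathbf E[f(\pi+1)]$ for a Poisson variable $\pi$ of mean $\nu$. This gives

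$$
\mathbf E[P(\eta+\xi)]=\ell(\eta+b)\,\Phi(\eta)+\sum_h\nu_h\,\ell(h)\,\Phi(\eta+h)\pm\epsilon\,\langle\nabla\Phi(\eta),(\Gamma_j,0,0)\rangle .\tag{12}
$$

The first term and all terms of the sum are nonnegative. If $\kappa_j=0$, the last term vanishes and we are done.

Otherwise, let $f_+(\tau)=\Phi(\eta+\tau h^j_{++})$ and $f_-(\tau)=\Phi(\eta+\tau h^j_{--})$. These polynomials are nonnegative for $\tau\ge0$ and agree at zero. By (11) and Lemma 2, the last term of (12) has magnitude

$$
\frac{\epsilon\beta_j\kappa_j}2\,|f_+'(0)-f_-'(0)|\le\frac{\epsilon\beta_j\kappa_j}2\sum_{l\ge1}|\omega_l|\,\big(f_+(\tau_l)+f_-(\tau_l)\big).
$$

By (11) again, each of the jumps $\tau_lh^j_{++}$ and $\tau_lh^j_{--}$ has $\nu_h\ell(h)\ge\epsilon\beta_j\kappa_j|\omega_l|/2$. These jumps alone contribute at least the right-hand side above to the sum in (12). Hence (12) is nonnegative. ∎

### 3.3 The lower bound

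It remains to normalize $\xi$ and compute the objective.

**Theorem 1.** *Let $D\ge2$, and let $(X,Y,Z)$ satisfy (2) and (4). There is a feasible point $\Lambda$ of (8) such that $\Lambda(yx^T)=\gamma Z$ with $\gamma\ge(32D)^{-2}$. Consequently, for every $A$ and $k$,*

$$
\frac{SDP_k}{(32D)^2}\le SOS_{k,D}\le SDP_k .
$$

*The same holds if the squares in the definition of $\mathcal C_D$ are replaced by arbitrary polynomials that are nonnegative on $\mathbf R^{4n}$.*

**Proof.** Write $\xi=(z,w,s)$. For $\deg f\le D$, define

$$
\Lambda(f)=\frac{\mathbf E[s^Df(z/s,w/s)]}{\mathbf E[s^D]} .
$$

Then $\Lambda(1)=1$, and $\Lambda$ vanishes on multiples of the equations in (7). Suppose that $f$ is a product of $p$ inequalities of (7) and a nonnegative polynomial $F$ of degree at most $D-p$. Then $s^Df(z/s,w/s)$ is a product of $p$ slack or box forms and the polynomial $s^{D-p}F(z/s,w/s)$. Lemma 4 with $\eta=0$ gives $\Lambda(f)\ge0$, so $\Lambda$ is feasible.

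The law of $J$ is invariant under $y\mapsto-y$. The vector $g$ is centered and independent of $J$, and $s$ depends only on $J$. Only the Gaussian part thus contributes to $\mathbf E[s^{D-2}yx^T]$, and

$$
\Lambda(yx^T)=\gamma Z,\qquad\gamma=\epsilon\,\frac{\mathbf E[s^{D-2}]}{\mathbf E[s^D]} .
$$

Let $s_h=2\tau_l$ be the last coordinate of the jump $h$. For $0\le p\le D$, the Poisson identity and $s\ge2$ give

$$
\mathbf E[s^{p+1}]=2\,\mathbf E[s^p]+\sum_h\nu_hs_h\,\mathbf E[(s+s_h)^p]\le\Big(2+\sum_h\nu_hs_h(1+s_h/2)^D\Big)\mathbf E[s^p].
$$

By (10) and Lemma 2,

$$
\sum_h\nu_hs_h(1+s_h/2)^D=4\epsilon\sum_j\kappa_j\sum_{l\ge1}|\omega_l|(1+\tau_l)^D\le128\,\epsilon D^2=2 .
$$

Hence $\mathbf E[s^D]\le16\,\mathbf E[s^{D-2}]$, and $\gamma\ge\epsilon/16=(32D)^{-2}$. Taking an optimal $Z$ gives the lower bound on $SOS_{k,D}$. The upper bound is Lemma 1. ∎

The whole matrix $Z$ is preserved up to scale. The theorem therefore holds for every bilinear objective $y^TCx$ as well.

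## 4 Tightness

### 4.1 A family of matrices

All our examples come from one construction, in which a message is stored together with encodings of overlapping parts of it. The idea of imposing a local code on overlapping blocks is due to Tanner (1981), and Guruswami et al. (2010) use it over the reals.

Let $I$ be a finite set. Let $\mathcal S$ be a family of subsets of $I$, called blocks, such that each block has $M$ points and each point lies in $\Delta$ blocks. Fix $a>0$ and a power of four $L\ge\max\{4,M^2\}$. Let $H\in\mathbf R^{L\times M}$ have entries $\pm1/L$ and orthogonal columns. For instance, $H$ may consist of $M$ columns of a scaled Hadamard matrix.

Let $m'$ be the least power of four with $m'\ge|\mathcal S|L$. Let $A'\in\mathbf R^{m'\times3m'}$ consist of three orthonormal bases, with inner products $\pm1/\sqrt{m'}$ between different bases. In $\mathbf R^4$, such bases are the standard one and the two classes of vectors $(1,\pm1,\pm1,\pm1)/2$ with an even or an odd number of minus signs. Kronecker powers give the general case.

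A vector $x$ has coordinates indexed by $I$, a group $B_S$ of $L$ coordinates for each block $S$, and $3m'$ further coordinates $x'$. The matrix $A$ is that of the equations

$$
x_{B_S}=Hc_S\quad(S\in\mathcal S),\qquad A'x'=0,\qquad\text{where } c=x_I/a .
$$

Thus $m=|\mathcal S|L+m'$ and $n=|I|+|\mathcal S|L+3m'$. The only purpose of $A'$ is to ensure $n\ge2m$.

Let $Ax=0$. Since $H^TH=\mathbf I/L$, for each $i\in S$ there is a fixed vector $\sigma_{i,S}\in\{\pm1\}^L$ such that

$$
c_i=\sigma_{i,S}^T\,x_{B_S},\qquad\text{hence}\qquad|c_i|\le\|x_{B_S}\|_1 .\tag{13}
$$

It follows that each coordinate in $B_S$ has magnitude at most $(M/L)\|x\|_1$. Multiplying $A'x'=0$ by a column of $A'$ shows that each coordinate of $x'$ has magnitude at most $\|x\|_1/\sqrt{m'}$. By (6) and Lemma 1, every relaxation above satisfies

$$
\sum_{j\notin I}Z_{jj}\le k/\sqrt L .\tag{14}
$$

For $i\in I$, let $G_i$ be the nullspace vector with $c=e_i$ and $x'=0$. Then $\|G_i\|_1=a+\Delta$. Let $G$ be the matrix with columns $G_i$.

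**Lemma 5.** *Suppose $M\ge k$. Let $Z$ have rows $Z^i=\lambda G_i/|I|$ for $i\in I$, where $\lambda=k/(ka+\Delta)$, and zero rows elsewhere. Then $Z$ is feasible in (5), and $\mathbf{Tr}(Z)=ka/(ka+\Delta)$.*

**Proof.** The rows lie in the nullspace. A column indexed by $I$ has a single nonzero entry $\lambda a/|I|$, which is on the diagonal. A column in $B_S$ has $M$ nonzero entries, each of magnitude $\lambda/(|I|L)$, so its norm $\|\cdot\|_{(k)}$ is $M\lambda/(k|I|L)$. As $M|\mathcal S|=\Delta|I|$, the column norms sum to $\lambda(a+\Delta/k)=1$. The trace is $\lambda a$. ∎

### 4.2 The factor $D^2$ is attained

**Theorem 2.** *For each $k\ge2$ there is an explicit matrix, with $n\ge2m$ and size polynomial in $k$, such that*

$$
SDP_k\ge\frac12\qquad\text{and}\qquad SOS_{k,3d}\le\frac{13}{d^2}\quad\text{for all integers }1\le d\le k^{1/6}.
$$

*Consequently, for $D\ge3$ and $k\ge D^6$,*

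$$
\frac{D^2}{650}\le\sup_A\frac{SDP_k}{SOS_{k,D}}\le1024\,D^2 .
$$

**Proof.** Let $N=k^2$ and $I=[N]^3$. The blocks are the $3N$ planes obtained by fixing one coordinate, so $\Delta=3$ and $M=N^2$. Take $a=3/k$ and the least admissible $L$. The right-hand side of (14) is then at most $1/k$.

*The semidefinite bound.* Take $Z$ from Lemma 5, so that $\lambda=k/6$ and $\mathbf{Tr}(Z)=1/2$. Let $t=k/|I|\le1$, and let $Y$ be $t$ times the coordinate projector on $I$. Set

$$
X=\frac{Z^TZ}t=\frac{k}{36|I|}\,GG^T .
$$

Then $\Gamma\succeq0$, $AXA^T=0$, and (4) holds. It remains to bound $\|X\|_1$.

The entries of $GG^T$ with at least one index in $I$ contribute $(a^2+6a)|I|$ to $\|GG^T\|_1$. The submatrix indexed by $B_S\times B_{S'}$ has Frobenius norm $|S\cap S'|^{1/2}/L$, because the columns of $H$ are orthogonal. It thus contributes at most $|S\cap S'|^{1/2}$. Summing over ordered pairs of planes gives at most

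$$
3N^2+6N^{5/2}\le 9|I|/k .
$$

Therefore $\|X\|_1\le\frac k{36}\big(\frac9{k^2}+\frac{27}k\big)\le1$, and $SDP_k\ge1/2$.

*The certificate of degree $3d$.* Let $\psi$ be the polynomial of degree $d-1$ given by the Fejér kernel,

$$
\psi(\sin^2\theta)=\frac{\sin^2d\theta}{d^2\sin^2\theta},
$$

and let $\phi=1-\psi$. For $U\in[0,1]$ we have

$$
0\le\psi(U)\le1,\qquad U\psi(U)\le d^{-2},\qquad\phi(U)\le d^2U .\tag{15}
$$

The last bound follows from $\psi(0)=1$ and Markov's inequality applied to $\psi-1/2$.

Let $U_S=\sum_{j\in B_S}u_j$. The inequalities $0\le U_S\le1$ are linear and valid on $\mathcal P$. By (13), so are $\pm c_i\le U_S$ for $i\in S$.

By Lukács' theorem (Szegő, 1975, Theorem 1.21.1), a polynomial that is nonnegative on $[0,1]$ has the form $q_1^2+U(1-U)q_2^2$ or $Uq_1^2+(1-U)q_2^2$, with no term exceeding its degree. Each inequality in (15), with $U=U_S$, therefore holds in the cone $\mathcal C$ of its own degree.

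Fix $i\in I$. Let $U_1,U_2,U_3$ correspond to the three planes through $i$, and put $\psi_l=\psi(U_l)$ and $\phi_l=\phi(U_l)$. We have

$$
1=\psi_1+\phi_1\psi_2+\phi_1\phi_2\psi_3+\phi_1\phi_2\phi_3 .
$$

Rule (9) gives $y_ic_i\le_2v_iU_l$ and $y_ic_i\le_2U_1$. Multiplying these by the terms above and using (15), we obtain

$$
\begin{aligned}
y_ic_i&\le_{3d}v_i\,(U_1\psi_1+\phi_1U_2\psi_2+\phi_1\phi_2U_3\psi_3)+U_1\phi_1\phi_2\phi_3\\
&\le_{3d}3v_i/d^2+d^4\,U_1U_2U_3 .
\end{aligned}
$$

The sum of $U_1U_2U_3$ over $i\in[N]^3$ is a product of three factors, each the sum of $U_S$ over one class of parallel planes. Each factor lies in $[0,1]$ on $\mathcal P$, so

$$
\sum_{i\in I}U_1U_2U_3\le_31 .\tag{16}
$$

Since $x_i=ac_i$, summing over $I$ and adding (14) gives

$$
SOS_{k,3d}\le\frac3k\Big(\frac{3k}{d^2}+d^4\Big)+\frac1k\le\frac{13}{d^2}.
$$

For the last claim, take $d=\lfloor D/3\rfloor\ge D/5$ and use Theorem 1. ∎

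### 4.3 Dependence on the formulation

The inequalities $v_j\le1$ are not valid on $\mathcal P$ when $k\ge2$. For $k\le n$, however, adding them leaves the projection on $(x,y)$ unchanged. The same example shows that they change the hierarchy.

**Proposition 3.** *Add the inequalities $v_j\le1$ to (7). On the matrix of Theorem 2, where $SDP_k\ge1/2$, the resulting relaxation of degree five has value at most $7k^{-1/4}$.*

**Proof.** Let $\theta=k^{-1/4}$. The univariate polynomials $\theta+c^4/\theta^3\pm c$ are nonnegative, hence sums of squares. Rule (9) gives $c_i^4\le_4U_1U_2U_3$. Using (9) again and then $v_i\le1$, we get

$$
y_ic_i\le_5v_i(\theta+c_i^4/\theta^3)\le_5\theta v_i+U_1U_2U_3/\theta^3 .
$$

By (14) and (16), the value is at most $(3/k)(\theta k+\theta^{-3})+1/k\le7k^{-1/4}$. ∎

## 5 Comparison with the Linear Relaxation

### 5.1 The columnwise bound

**Theorem 4.** *For every $A$ and $k$ we have $SDP_k\le LP_k\le\sqrt k\,SDP_k$. For each $k$, the factor $\sqrt k$ is optimal, even among matrices with $n\ge2m$.*

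**Proof.** The first inequality was noted in Section 2. Let $Z$ be feasible in (5), and put $t_i=\|Z^i\|_1$. Then $t_i\le\sum_j\|Z_j\|_\infty\le1$ and $\sum_it_i\le k$. Consider

$$
\Gamma=\sum_{i:\,t_i>0}\zeta_i\zeta_i^T,\qquad\zeta_i=\big(Z^i/\sqrt{kt_i},\ \sqrt{t_i}\,e_i\big).
$$

Its upper left block has range in the nullspace and $\ell_1$ norm at most $\sum_it_i/k\le1$. Its lower right block is $\mathbf{diag}(t)$, and its lower left block is $Z/\sqrt k$. It thus satisfies (2) and (4), which proves the second inequality.

Optimality is clear for $k=1$, so let $k\ge2$ and $\Delta\ge2$. Use the construction of Section 4.1 with $I=[k]^\Delta$, taking the axis-parallel lines as blocks. Lemma 5 gives $LP_k\ge ka/(ka+\Delta)$.

Let $\Gamma$ satisfy (2) and (4). The rows and columns of $X$ lie in the nullspace, so (13) gives, for any lines $S,S'$ through $i$,

$$
X_{ii}=a^2\,\sigma_{i,S}^TX_{B_S,B_{S'}}\sigma_{i,S'}\le a^2\|X_{B_S,B_{S'}}\|_1 .
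$$

Each point lies on $\Delta(\Delta-1)$ ordered pairs of distinct lines, and each such pair meets in at most one point. Hence $\sum_{i\in I}X_{ii}\le a^2/(\Delta(\Delta-1))$. We also have $Z_{ii}^2\le X_{ii}Y_{ii}$ and $\mathbf{Tr}(Y)\le k$. Cauchy–Schwarz and (14) now give

$$
SDP_k\le a\sqrt{\frac{k}{\Delta(\Delta-1)}}+\frac k{\sqrt L}.
$$

Let $L\to\infty$, then $a\to0$, then $\Delta\to\infty$. The resulting lower bound on $LP_k/SDP_k$ tends to $\sqrt k$. ∎

### 5.2 The basic bound

The experiments of d'Aspremont and El Ghaoui (2011) use the basic relaxation. Here the comparison can go either way.

**Theorem 5.** *For every $k$,*

$$
\sup_A\frac{SDP^0_k}{LP_k}=k\qquad\text{and}\qquad\frac{k^{1/4}}{\sqrt3}\le\sup_A\frac{LP_k}{SDP^0_k}\le1+\sqrt2\,k^{1/4}.
$$

*Both statements also hold with the suprema restricted to $n\ge2m$.*

**Proof.** *The first ratio.* By (6), we have $SDP^0_k\le k\alpha_1\le k\,LP_k$. For the converse, take $|I|=k^2$ with singleton blocks, so that $M=\Delta=1$. The matrix

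$$
\Gamma=\sum_{i\in I}\zeta_i\zeta_i^T,\qquad\zeta_i=\Big(\frac{G_i}{k(1+a)},\ e_i\Big),
$$

satisfies (2) and (3), with objective value $ka/(1+a)$.

Now let $Z$ be feasible in (5) at any cardinality $k'$. By (13), $Z_{ii}\le a\sum_{j\in B_{\{i\}}}\|Z_j\|_\infty$ for $i\in I$. The groups $B_{\{i\}}$ are disjoint, so these terms sum to at most $a$. With (14), we have shown

$$
SDP^0_k\ge\frac{ka}{1+a},\qquad LP_{k'}\le a+\frac{k'}{\sqrt L}\quad\text{for all }k' .\tag{17}
$$

Take $k'=k$ and let $L\to\infty$, then $a\to0$.

*The second ratio, upper bound.* Let $Z$ be feasible in (5), with $t_i=\|Z^i\|_1$ and $r_j=\|Z_j\|_{(k)}$. The set $T=\{i:t_i>1/k\}$ has at most $k^2$ elements. Write $Z=Z'+Z''$, where $Z'$ keeps the rows in $T$.

Sum $\zeta_i\zeta_i^T$ over $i\notin T$ with $t_i>0$, where $\zeta_i=(Z^i/\sqrt{kt_i},\sqrt{kt_i}\,e_i)$. The result satisfies (2) and (3), and its lower left block is $Z''$. Hence $\mathbf{Tr}(Z'')\le SDP^0_k$.

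For $Z'$, let $B$ have columns $Z'_j/\sqrt{r_j}$, taken to be zero when $r_j=0$. Let $P_T$ be the coordinate projector on $T$ and $R=\mathbf{diag}(r)$. Set

$$
Y'=P_T+BB^T,\qquad \Pi=B^T(Y')^\dagger B,\qquad X'=Z'^T(Y')^\dagger Z'=R^{1/2}\,\Pi\,R^{1/2},
$$

where $\dagger$ denotes the pseudoinverse. The block matrix formed from $X'$, $Y'$ and $Z'$ is positive semidefinite by a Schur complement argument, and $AX'A^T=0$.

We have $BB^T=\sum_jZ'_jZ_j'^T/r_j$, where $\|Z'_j\|_\infty\le r_j$, $\|Z'_j\|_1\le kr_j$ and $\sum_jr_j\le1$. It follows that $\|Y'\|_\infty\le2$ and $\|Y'\|_1\le2k^2$.

Since $Y'\succeq BB^T$ and $Y'\succeq P_T$, we have $0\preceq\Pi\preceq\mathbf I$ and $\Pi\preceq B^TB$. Hence

$$
\|\Pi\|_F^2\le\mathbf{Tr}(\Pi)\le\|B\|_F^2\le\|Z'\|_1\le k .
$$

By Cauchy–Schwarz, $\|X'\|_1\le\|\Pi\|_F\sum_jr_j\le\sqrt k$. The triple $\big(X'/\sqrt k,\ Y'/2,\ Z'/(\sqrt2\,k^{1/4})\big)$ therefore satisfies (2) and (3). This gives $\mathbf{Tr}(Z')\le\sqrt2\,k^{1/4}SDP^0_k$, and adding the bound on $\mathbf{Tr}(Z'')$ proves the claim.

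*The second ratio, lower bound.* Take $I=[k]$ with the single block $S=I$. For $L\ge2^k$, choose $H$ so that its rows list all vectors of $\{\pm1/L\}^k$ equally often.

Let $\Gamma$ satisfy (2) and (3) at any cardinality $k'$, and put $C=X_{I,I}/a^2$. Then $X_{B_S,B_S}=HCH^T$. The $\ell_1$ norm of this submatrix is $\mathbf E|V|$, where $V=\sigma^TC\sigma'$ for independent uniform sign vectors $\sigma$ and $\sigma'$. We have

$$
\mathbf E[V^2]=\|C\|_F^2,\qquad \mathbf E[V^4]\le3\,\mathbf E\|C\sigma'\|_2^4\le9\|C\|_F^4 .
$$

Hölder's inequality then gives

$$
1\ge\mathbf E|V|\ge\frac{\|C\|_F}3\ge\frac{\mathbf{Tr}(C)}{3\sqrt k}.
$$

As $Y_{ii}\le1$, we get $\sum_{i\in I}Z_{ii}\le\sum_{i\in I}X_{ii}^{1/2}\le a\sqrt{k\,\mathbf{Tr}(C)}$. With (14) and Lemma 5, we conclude that

$$
LP_k\ge\frac{ka}{ka+1},\qquad SDP^0_{k'}\le\sqrt3\,a\,k^{3/4}+\frac{k'}{\sqrt L}\quad\text{for all }k' .\tag{18}
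$$

Take $k'=k$ and let $L\to\infty$, then $a\to0$. ∎

These examples also separate the cardinalities that the two tests certify.

**Corollary 6.** *Each of the following holds for explicit matrices with $n\ge2m$ and arbitrarily large $m$.*

1. *$SDP^0_2\ge1/2$, while $LP_k<1/2$ for all $k\le\sqrt m/23$.*
2. *$LP_{256}\ge1/2$, while $SDP_k\le SDP^0_k<1/2$ for all $k\le\sqrt m/23$.*

**Proof.** For the first claim, use (17) with $k=2$ and $a=1/3$. Here $m=8L$, and $1/3+\sqrt8/23<1/2$. For the second, use (18) with $k=256$ and $a=1/256$. Here $m=2L$, and $\sqrt3/4+\sqrt2/23<1/2$. ∎

Up to constants, no larger separation is possible. When $n\ge2m$, none of these three tests certifies cardinalities beyond $O(\sqrt m)$ (Juditsky and Nemirovski, 2011; d'Aspremont and El Ghaoui, 2011, §4.2).

## 6 Conclusion & Open Questions

Passing from the linear bound to the columnwise semidefinite bound can gain any factor below $\sqrt k$. Passing from there to degree $D$ in formulation (7) gains at most $O(D^2)$ on every matrix, and this order is attained when $k\ge D^6$. A gain that grows with $k$ at fixed degree thus requires a different formulation or constraints of another kind. Proposition 3 gives one such formulation.

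We do not know the largest gain that the capped formulation achieves at a fixed degree. The worst-case ratio in Theorem 1 also remains open when $k$ is much smaller than $D^6$. By (6) it is always $O(\min\{k,D^2\})$.
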